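# Short proofs of approximability for the Euclidean Capacitated Vehicle Routing Problem with Time Windows and multiple depots

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study capacitated vehicle routing in the Euclidean plane with $n$ unit-demand customers, capacity $q$, $m$ depots, and $p$ disjoint time windows that prescribe the order of service. In 2019, M. Khachay and Y. Ogorodnikov announced two approximation schemes for this problem. We give short self-contained proofs of both of their theorems, with better running times. The first proof uses a grid and a lower bound on the optimum. The second uses a shifted quadtree and an exchange of customers between two routes. For fixed $p$, $q$, and $\varepsilon$, it gives a deterministic $(1+\varepsilon)$-approximation in $O(mn^{3/2})$ arithmetic operations, for any number of depots. Neither proof needs an approximation algorithm for the Traveling Salesman Problem, an estimate of its optimum, or tour partitioning.

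*Keywords:* vehicle routing, time windows, multiple depots, approximation schemes, shifted quadtrees

## 1. INTRODUCTION

The Capacitated Vehicle Routing Problem (CVRP), which goes back to Dantzig and Ramser (1959), asks for a cheapest family of routes serving $n$ customers, at most $q$ per route. In the version with time windows (CVRPTW) studied here, each customer belongs to one of $p$ consecutive windows, and a route must respect their order. There are $m$ depots. A route may connect any two depots in the setting CVRPTW1, and must return to its own depot in the setting CVRPTW2.

For the Euclidean plane, Khachay and Ogorodnikov (2019b, Theorems 1 and 2) state two bounds on the time needed to find a $(1+\varepsilon)$-approximate solution.

**(A)** The time is $O(mn+n^3+qk^22^k)$ for CVRPTW1 and $O(mn+n^3+mk^q2^k)$ for CVRPTW2, where
$$k=O\Big(mp\,\exp(O(q/\varepsilon))\exp\big(O(\sqrt{mpq/\varepsilon})\big)\Big).$$

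**(B)** The time is
$$\mathrm{TIME}(\mathrm{TSP},\rho,n)+O(n^2)+\exp\Big(O\big(q(q/\varepsilon)^3(p\rho)^2\log(p\rho)\big)\Big)\,O(m^k),$$
where $k=O((qp\rho/\varepsilon)^2)$.

The first term in (B) is the time of a $\rho$-approximation algorithm for the Traveling Salesman Problem (TSP). As usual, the logarithmic factor is read as at least 1.

This paper proves (A) and (B) in both settings and improves the bounds. The two proofs are independent. Statement (B) is the harder one, since for fixed $p$, $q$, and $\varepsilon$ it requires time polynomial in $m$.

### 1.1 Related work

Haimovich and Rinnooy Kan (1985) gave the first Polynomial Time Approximation Scheme (PTAS) for the planar CVRP with small capacity. It serves distant customers optimally and the others by Iterated Tour Partition (ITP), which cuts a TSP tour into routes. Asano et al. (1997) and Adamaszek et al. (2010) enlarged the admissible range of $q$. Quasi-polynomial schemes cover arbitrary $q$ (Das and Mathieu, 2015; Sitters, 2025) and time windows (Song et al., 2016; Song and Huang, 2017). Schemes for several depots without time windows appear in (Cardon et al., 2008) and, for a constant number of depots in graphs of bounded highway dimension, in (Becker et al., 2018).

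The closest work concerns the single-depot cases of (A) and (B) (Khachay and Ogorodnikov, 2018, 2019a; Khachai and Ogorodnikov, 2018). Those schemes combine a TSP algorithm, a version of ITP for time windows, and a decomposition of the customer set. The second scheme adds an exact search for a routing problem with penalties.

For multiple depots, Khachay and Ogorodnikov (2019b) give outlines and defer the proofs. We know of no published complete proof. Their outline for (B) optimizes fewer than $k$ routes, with $k$ independent of $m$. For many distant copies of one small instance, these routes carry a vanishing share of the cost. We do not see how to complete that outline for unbounded $m$, so we prove (B) by a different method.

We borrow the following ideas and prove them in the forms needed.

- The lower bound (1) is due to Haimovich and Rinnooy Kan (1985).
- The division into outer, middle, and inner customers follows Asano et al. (1997).
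- Grids whose mesh grows with the distance to the depot, and the exchange in Lemma 4, are used by Adamaszek et al. (2010). The two-route exchange is also known from split delivery routing (Dror and Trudeau, 1990).
- Rounding followed by dynamic programming on a shifted quadtree is the method of Arora (1998).
- Using an odd number of diagonal shifts, and giving up the objects that are badly cut, follows Chan (1998, 2003).

Our contribution is the way these ideas are combined. In particular, the price (4) lets one exchange argument act on all levels of the quadtree at once, so no portals or patching are needed.

Section 2 fixes the notation. Section 3 proves (A), Section 4 proves (B), and Section 5 concludes.

## 2. PROBLEM STATEMENT

An instance consists of customers $X=\{x_1,\dots,x_n\}$ and depots $Y=\{y_1,\dots,y_m\}$ in $\mathbb R^2$, a capacity $q$, and a window $t(x)\in\{1,\dots,p\}$ for each customer $x$. The number of vehicles is unlimited.

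A *request* is a point of the plane together with a window, so each customer is a request. For a finite multiset $A$ of requests, let $w(A)$ be the length of a shortest route that leaves a depot, visits $A$ in non-decreasing order of windows, and ends at a depot. In CVRPTW2 the two depots must coincide.

A *group* is a nonempty set of at most $q$ customers. A *solution* for $Z\subseteq X$ is a partition of $Z$ into groups, and its cost is the sum of their values $w(A)$. The minimum cost is $\mathrm{OPT}(Z)$, and $\mathrm{OPT}=\mathrm{OPT}(X)$.

Let $r(x)$ be the distance from $x$ to its nearest depot, and put $r(Z)=\sum_{x\in Z}r(x)$. In both settings the triangle inequality gives the following properties.

**(P1)** If every request of $A'$ occurs in $A$, then $w(A')\le w(A)$. In particular, multiplicities do not affect $w$.

**(P2)** Moving one request by a distance $d$ changes $w(A)$ by at most $2d$.

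**(P3)** $w(A)\ge\operatorname{diam}A$, and $w(A)\ge w(\{x\})=2r(x)$ for each $x\in A$.

Averaging the last inequality over a group $A$, and then summing over groups, gives
$$w(A)\ge\frac2q\,r(A),\qquad \mathrm{OPT}\ge\frac2q\,r(X).\tag{1}$$
Thus serving every customer separately is a $q$-approximation, and we may assume $0<\varepsilon\le q$.

Running times count arithmetic operations, including square roots and integer parts. To turn products into sums we use
$$n^{3/2}M\le n^2+M^4\qquad(M\ge0),\tag{2}$$
which follows by comparing $M$ with $\sqrt n$.

## 3. GRID SCHEME

Number the customers so that $r(x_1)\ge\dots\ge r(x_n)$. Then
$$r(x_i)\le r(X)/i.\tag{3}$$
Put $K=\lceil 9q/\varepsilon\rceil$, $k=mpK^3$, and $k'=kK$. If $n\le k'$, we solve the instance exactly. Otherwise the scheme has three steps.

(i) Call the first $k$ customers *outer*, the next $k'-k$ *middle*, and the others *inner*.

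(ii) For every set $U$ consisting of all outer and some middle customers, serve $U$ optimally and serve $X\setminus U$ by Lemma 1.

(iii) Return the cheapest solution found.

**Lemma 1.** Let $Z\subseteq X$ satisfy $r(x)\le R$ for all $x\in Z$. Given the nearest depots, one can find in time $O(n\log n)$ routes serving $Z$ of total length at most
$$\Big(\frac2q+\frac{12}K\Big)r(Z)+4mpK^2R.$$

*Proof.* Customers with $r(x)=0$ are served at no cost. Split the others into layers: if $s$ is the largest remaining value of $r$, the next layer consists of the remaining customers with $r(x)>s/2$. The successive values of $s$ sum to at most $2R$.

For each layer and each depot, cut the square of side $2s$ centered at the depot into $K\times K$ boxes. Classify the customers of the layer by nearest depot, box, and window. This gives at most $mpK^2$ classes. Split each class into groups of size $q$ and at most one smaller group, and serve each group from the depot of its class.

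Let $z$ minimize $r$ in such a group $A$. Every $x\in A$ is within distance $2\sqrt2\,s/K<6r(x)/K$ of $z$. Hence the route has length at most $2r(z)+12r(A)/K$, in any order of visits. If $|A|=q$, then $2r(z)\le 2r(A)/q$. Over all smaller groups, the terms $2r(z)$ sum to at most $mpK^2\sum 2s\le4mpK^2R$. The construction needs only sorting. ∎

**Lemma 2.** One of the sets $U$ in step (ii) satisfies
$$\mathrm{OPT}(U)+\frac2q\,r(X\setminus U)\le\mathrm{OPT}+\frac2K\,r(X).$$

*Proof.* In an optimal solution, at most $k$ groups contain outer customers. Let $V$ be their union, and obtain $U$ from $V$ by deleting the inner customers. These groups cost at least $\mathrm{OPT}(U)$ by (P1). The other groups cost at least $\frac2q r(X\setminus V)$ by (1). Finally, $V\setminus U$ consists of at most $qk$ inner customers, so (3) gives
$$\frac2q\,r(V\setminus U)\le\frac{2k}{k'}\,r(X)=\frac2K\,r(X).\qquad∎$$

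Take this $U$ and apply Lemma 1 to $X\setminus U$ with $R=r(X)/k$. By (1), the resulting solution costs at most
$$\mathrm{OPT}+\frac{2+12+4}{K}\,r(X)\le\Big(1+\frac{9q}K\Big)\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.$$

Finding the nearest depots takes time $O(mn)$. The usual dynamic program over subsets (Held and Karp, 1962), restricted to arcs that respect the windows, finds $w(A)$ for all subsets of the first $k'$ customers in time $O(mk'^22^{k'})$. The recurrence
$$\mathrm{OPT}(U)=\min\{w(A)+\mathrm{OPT}(U\setminus A): A\subseteq U\text{ a group}\}$$
then gives all the required optima in $O(3^{k'})$ steps. Since $m\le k'$, the total time is $O(mn)+2^{O(k')}n\log 2n$. With (2), this proves the following.

**Theorem 1.** For $0<\varepsilon\le q$, a $(1+\varepsilon)$-approximate solution of the planar CVRPTW1 or CVRPTW2 can be found deterministically in time
$$O(mn+n^2)+2^{O(mp(q/\varepsilon)^4)}.$$

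Since $(q/\varepsilon)^4\le\exp(4q/\varepsilon)$, Theorem 1 implies (A). Its dependence on $1/\varepsilon$ is singly exponential, whereas that of (A) is doubly exponential.

## 4. QUADTREE SCHEME

To obtain time polynomial in $m$, we pass to an auxiliary problem in which the cost of a group is replaced by a larger *price*. The proof has three steps.

(i) For one of a few shifts of a quadtree, the minimum price is close to $\mathrm{OPT}$ (Lemma 3).

(ii) Some solution of minimum price assigns few groups to each cell (Lemma 4).

(iii) Hence the minimum price can be found exactly by dynamic programming (Lemma 5).

In this section $K=2^b$, where $b\ge2$ is the least integer for which
$$\alpha:=96(b+2)q/K\le\varepsilon/3.$$
Put $\lambda=2q/\varepsilon\ge2$ and $N=pK^2$. Then $K=O(\lambda\log\lambda)$.

**Rounding.** If $r(X)=0$, the instance is trivial. Otherwise scale it so that $\max_x r(x)=Kn^2$. Then $2Kn^2\le\mathrm{OPT}\le2Kn^3$. Move each $x_i$ horizontally by at most $n/2$ so that its abscissa becomes an integer congruent to $i$ modulo $n$. By (P2), the cost of any solution changes by at most $n^2\le\mathrm{OPT}/(2K)$. A $(1+\alpha)$-approximate solution of the rounded instance therefore has original cost at most
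$$(1+\alpha)(\mathrm{OPT}+n^2)+n^2\le(1+3\alpha)\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.$$
From now on we work with the rounded instance. Its customers have distinct integer abscissas, and $n\le\mathrm{OPT}\le3Kn^3$.

**Cells and types.** Let $D=\lceil\log_2(7K^2n^3)\rceil$, and fix a *shift* $a\in\{0,\dots,K\}$. For $i=0,\dots,D$, tile the plane by half-open squares of side $2^i$, with a grid vertex at $\frac{a2^D}{K+1}(1,1)$. The squares that contain customers are called *cells*. Under inclusion they form a forest with at most $n(D+1)$ nodes, each having at most four children. A unit cell contains exactly one customer.

Cut each cell $C$ into $K\times K$ equal half-open boxes, and denote their side by $h_C$. The *type* of a customer in $C$ is the request formed by the center of its box and its window. There are $N$ possible types in $C$. Since $K$ is even, the box of a customer in $C$ is a union of four boxes of the child containing that customer. Consequently:

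- customers in different children have different types in $C$;
- the type of a customer in a child determines its type in $C$.

**Prices.** For a group $A\subseteq C$, let $A_C$ be the multiset of its types in $C$, and define
$$\pi_C(A)=w(A_C)+2|A|h_C.\tag{4}$$
Each customer is within distance $h_C$ of its box center, so (P2) gives
$$w(A)\le\pi_C(A)\le w(A)+4|A|h_C.\tag{5}$$
Moreover,
$$\pi_{C'}(A)<\pi_C(A)\quad\text{if $A$ lies in a child $C'$ of $C$.}\tag{6}$$
Indeed, on passing to $C'$ each center moves by $\sqrt2\,h_C/4$. The first term of (4) thus grows by at most $|A|h_C/\sqrt2$, while the second falls by $|A|h_C$.

The *home* of $A$ is the smallest cell $C$ containing $A$, and the *price* of $A$ is $\pi(A)=\pi_C(A)$. If no cell contains $A$, the price is infinite. The price of a solution is the sum of the prices of its groups. By (5), it is at least the cost. Note that the home need not contain any depot.

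**Lemma 3.** For some shift there is a solution of price at most $(1+\alpha)\mathrm{OPT}$.

*Proof.* Choose the shift uniformly at random. Let $A$ be a group of a fixed optimal solution, and let $\ell$ be the least of $1,2,4,\dots$ with $\ell\ge w(A)$. Then $\operatorname{diam}A\le\ell\le2w(A)+1$ and $K\ell\le2^D$.

Consider the tiling of side $L=2^j\ell$, where $0\le j\le b$. Its vertical lines have abscissas
$$\frac L{K+1}\Big(a\,\frac{2^D}L+(K+1)z\Big),\qquad z\in\mathbb Z.$$
Since $K+1$ is odd, $2^D/L$ is invertible modulo $K+1$. Thus each multiple of $L/(K+1)$ occurs for exactly one shift. An interval of length $\ell$ contains at most $(K+1)\ell/L+1$ such multiples. The same holds for horizontal lines, so
$$\Pr[A\text{ lies in no cell of side }2^j\ell]\le2\Big(2^{-j}+\frac1{K+1}\Big)\le4\cdot2^{-j}.\tag{7}$$

Let $J$ be the least $j\in\{0,\dots,b\}$ such that $A$ lies in a cell of side $2^j\ell$, and put $J=b+1$ if there is none. Then $\Pr[J=j]\le8\cdot2^{-j}$. This is trivial for $j=0$, and otherwise follows from (7) applied to $j-1$. Hence $\mathbb E\,2^J\le8(b+2)$.

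If $J\le b$, keep $A$. By (5), its price is at most
$$w(A)+4q\,2^J\ell/K.\tag{8}$$
If $J=b+1$, break $A$ into single customers. Each has price at most $w(A)+4/K\le2\ell$. Their total price is at most $2q\ell$, which is again bounded by (8).

Sum (8) over the optimal groups. Their values $\ell$ add up to at most $2\,\mathrm{OPT}+n\le3\,\mathrm{OPT}$. The expected price of the new solution is therefore at most
$$\mathrm{OPT}+\frac{4q}K\cdot8(b+2)\cdot3\,\mathrm{OPT}=(1+\alpha)\,\mathrm{OPT}.\qquad∎$$

**Lemma 4.** For every shift there is a solution of minimum price in which each cell is the home of at most $N^2$ groups.

*Proof.* The minimum price is finite, because single customers have homes. For each group, count the distinct types it has in its home. Among the solutions of minimum price, choose one that minimizes the sum of these counts.

Suppose a cell $C$ is the home of more than $N^2$ groups. Then $C$ is not a unit cell, so each of these groups meets two children and has at least two types. By the pigeonhole principle, two of the groups, $A$ and $A'$, share two distinct types $\tau$ and $\tau'$.

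Swap a customer of type $\tau$ in $A$ with a customer of type $\tau'$ in $A'$. Repeat until $A$ has lost the type $\tau$ or $A'$ has lost the type $\tau'$. The sizes are unchanged and neither group gains a type, so by (P1) neither value of $\pi_C$ increases.

If one of the two groups now has a smaller home, the total price has fallen by (6). Otherwise the total price has not increased and the sum of the counts has fallen. Both cases contradict the choice of the solution. ∎

**Lemma 5.** Let $B=qN^2(D+1)$. For every shift, a solution of minimum price can be found in time $mnB^{O(N)}$.

*Proof.* Describe a set of customers in a cell $C$ by the vector $v\in\mathbb Z_{\ge0}^N$ that counts them by type, and let $|v|$ be the sum of its entries. We use only vectors with $|v|\le B$. The value (4) depends only on the vector $u$ of the group, so we write it as $\pi_C(u)$. A vector $v'$ in a child determines a vector $\overline{v'}$ in $C$.

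We compute two tables $G_C$ and $F_C$, from the leaves upwards. Their argument describes the customers of $C$ that are still unserved. For a unit cell, $G_C(v)$ is $0$ if $v$ is the vector of its customer, and $\infty$ otherwise. For a cell with children $C_1,\dots,C_s$, put
$$G_C(v)=\min\Big\{\sum_{i=1}^sF_{C_i}(v_i):\ \sum_{i=1}^s\overline{v_i}=v\Big\}.\tag{9}$$
For every cell, in decreasing order of $|v|$, put
$$F_C(v)=\min\Big\{G_C(v),\ \min_{1\le|u|\le q,\ |v+u|\le B}\big(F_C(v+u)+\pi_C(u)\big)\Big\}.\tag{10}$$
An empty minimum is $\infty$. We claim that the sum of $F_C(0)$ over the roots equals the minimum price.

By induction, each finite entry yields disjoint groups in $C$ whose total price is at most that entry and whose unserved customers have vector $v$. In (9), take the union of the families for the children. In (10), form one more group, with vector $u$, from the unserved customers. Its price is at most $\pi_C(u)$ by (6). Thus the root entries yield a solution whose price is at most their sum.

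Conversely, take the solution of Lemma 4. If a customer of $C$ has a group that lies in no child of $C$, then the home of that group is $C$ or an ancestor of $C$. There are at most $B$ such customers. Let $v_C^+$ be their vector, and let $v_C$ count those among them whose groups do not lie in $C$.

We show by induction that $F_C(v_C)$ is at most the total price of the groups lying in $C$. By (9), or by the definition for unit cells, $G_C(v_C^+)$ is at most the total price of the groups lying in children. Applying (10) once for each group with home $C$ leads from $v_C^+$ to $v_C$ and completes the step. At the roots $v_C=0$, which proves the claim.

Each table has at most $(B+1)^N$ entries. By (P1), a value $\pi_C(u)$ is found by trying the at most $N!$ orders of the distinct types of $u$, with $O(m)$ operations per order to choose the end depots. Hence a cell takes time $mB^{O(N)}$. There are at most $n(D+1)\le nB$ cells. Building the forest and tracing back the solution fit within the same bound. ∎

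The scheme applies Lemma 5 to all $K+1$ shifts and returns a solution of least price. Each group is served with the order and the depots found for its types. By the argument for (5), this route is no longer than the price charged for it. Lemma 3 and the rounding estimate give the ratio $1+\varepsilon$.

Since $D=O(N\ln 2n)$, the total time is $mn\,(qN\ln2n)^{O(N)}$. For every $s>0$ we have $\ln 2n\le2s\,(2n)^{1/(2s)}$, that is, $(\ln2n)^s\le(2s)^s\sqrt{2n}$. Taking $s=O(N)$ bounds the time by $mn^{3/2}(qN)^{O(N)}$. Substituting $N=O(p\lambda^2\log^2\lambda)$ proves the main result.

**Theorem 2.** Let $0<\varepsilon\le q$ and $\lambda=2q/\varepsilon$. A $(1+\varepsilon)$-approximate solution of the planar CVRPTW1 or CVRPTW2 can be found deterministically in time
$$mn^{3/2}\exp\Big(O\big(p\lambda^2\log^2\lambda\,\log(pq\lambda)\big)\Big).$$

To derive (B), note that $\log(pq\lambda)=O(pq\log\lambda)$ and $\log^3\lambda=O(\lambda)$. By (2), the time is therefore at most
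$$O(n^2)+m^4\exp\Big(O\big(q(q/\varepsilon)^3p^2\big)\Big).$$
This is within (B) for every $\rho\ge1$, with $k=4$ and without the TSP term.

For fixed $p$ and $q$, Theorem 2 is an efficient PTAS even when $m$ is part of the input. It remains a PTAS whenever $pq^2\log^3(2pq)=O(\log n)$. This includes the range $p^3q^4=O(\log n)$ of Khachay and Ogorodnikov (2019b), and their further condition $(pq)^2\log m=O(\log n)$ is not needed.

## 5. CONCLUSION

Both theorems announced by Khachay and Ogorodnikov (2019b) for the planar unit-demand CVRPTW have elementary proofs that cover the two depot settings together. The first follows from a grid and the bound (1). The second follows from one averaging argument, one exchange argument, and a dynamic program that counts customers by type. Its running time is linear in the number of depots.

Both schemes take time exponential in a polynomial of $p$ and $q$. It would be of interest to reach the much larger capacities of Adamaszek et al. (2010) with time windows and an unbounded number of depots.

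## REFERENCES

Adamaszek, A., Czumaj, A., and Lingas, A. (2010). PTAS for $k$-tour cover problem on the plane for moderately large values of $k$. *International Journal of Foundations of Computer Science*, 21(6), 893–904.

Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5), 753–782.

Asano, T., Katoh, N., Tamaki, H., and Tokuyama, T. (1997). Covering points in the plane by $k$-tours: towards a polynomial time approximation scheme for general $k$. In *STOC '97*, 275–283.

Becker, A., Klein, P.N., and Saulpic, D. (2018). Polynomial-time approximation schemes for $k$-center, $k$-median, and capacitated vehicle routing in bounded highway dimension. In *ESA 2018*, LIPIcs 112, 8:1–8:15.

Cardon, S., Dommers, S., Eksin, C., Sitters, R., Stougie, A., and Stougie, L. (2008). *A PTAS for the multiple depot vehicle routing problem.* SPOR Report, Technische Universiteit Eindhoven.

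Chan, T.M. (1998). Approximate nearest neighbor queries revisited. *Discrete & Computational Geometry*, 20, 359–373.

Chan, T.M. (2003). Polynomial-time approximation schemes for packing and piercing fat objects. *Journal of Algorithms*, 46(2), 178–189.

Dantzig, G.B. and Ramser, J.H. (1959). The truck dispatching problem. *Management Science*, 6(1), 80–91.

Das, A. and Mathieu, C. (2015). A quasipolynomial time approximation scheme for Euclidean capacitated vehicle routing. *Algorithmica*, 73, 115–142.

Dror, M. and Trudeau, P. (1990). Split delivery routing. *Naval Research Logistics*, 37(3), 383–402.

Haimovich, M. and Rinnooy Kan, A.H.G. (1985). Bounds and heuristics for capacitated routing problems. *Mathematics of Operations Research*, 10(4), 527–542.

Held, M. and Karp, R.M. (1962). A dynamic programming approach to sequencing problems. *Journal of the SIAM*, 10(1), 196–210.

Khachai, M. and Ogorodnikov, Y. (2018). Polynomial time approximation scheme for the capacitated vehicle routing problem with time windows. *Trudy Instituta Matematiki i Mekhaniki UrO RAN*, 24(3), 233–246.

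Khachay, M. and Ogorodnikov, Y. (2018). Efficient PTAS for the Euclidean CVRP with time windows. In *AIST 2018*, LNCS 11179, 318–328.

Khachay, M. and Ogorodnikov, Y. (2019a). Improved polynomial time approximation scheme for capacitated vehicle routing problem with time windows. In *OPTIMA 2018*, CCIS 974, 155–169.

Khachay, M. and Ogorodnikov, Y. (2019b). Towards an efficient approximability for the Euclidean Capacitated Vehicle Routing Problem with Time Windows and multiple depots. *IFAC PapersOnLine*, 52(13), 2644–2649.

Sitters, R. (2025). An $n^{O(\log\log n)}$ time approximation scheme for capacitated VRP in the Euclidean plane. arXiv:2507.15549.

Song, L. and Huang, H. (2017). The Euclidean vehicle routing problem with multiple depots and time windows. In *COCOA 2017*, LNCS. doi:10.1007/978-3-319-71147-8_31.

Song, L., Huang, H., and Du, H. (2016). Approximation schemes for Euclidean vehicle routing problems with time windows. *Journal of Combinatorial Optimization*, 32(4), 1217–1231.
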